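\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newcommand{\Na}{\mathbf{a}}
\newcommand{\Nb}{\mathbf{b}}
\newcommand{\Nc}{\mathbf{c}}
\newcommand{\Nr}{\mathbf{r}}
\newcommand{\MA}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\begin{document}
\title{The Cost of Revealing Part of a Hand in Russian Cards Problems
with Many Hidden Cards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revealing Part of a Hand with Many Hidden Cards}
\institute{}
\maketitle

\begin{abstract}
Players $A$ and $B$ get $\Na$ and $\Nb$ cards from a deck of $n$. The other
$d$ cards are hidden from both, and an eavesdropper $C$ holds some or all of
them. With one deterministic public announcement, $A$ must let $B$ identify
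$k$ of her cards, while $C$ identifies none.

For $1\le d\le\min\{\Na,\Nb\}/400$ and $1\le k\le\Na-2d$, we show that the
optimal number of bits has order
\[
\log(d+1)+d\log\frac{\Na}{\Na-k}
+\min\Big\{\frac{d^2}{\Na},\,k\log\frac{n}{\Na}\Big\},
\]
up to a factor $\log(\Na/d)$ on the term $d^2/\Na$ and an additive
$\log\ln(en/\Na)$. In this range, if $\Nb=O(\Na)$, then one card costs
$\Theta(\log(d+1))$ bits and half of the hand costs $\Theta(d)$ bits, however
large the deck is. The whole hand is known to cost at least $d\log(\Na/d)$
bits. The protocols use random simplices in an integer lattice. The lower
bounds use extremal set theory, and hold even if nothing is kept from $C$.
\end{abstract}

\section{Introduction}

A deal of cards gives players correlated inputs, which they can use to
communicate privately in front of a computationally unbounded
adversary~\cite{FPR,FW}. In the \emph{generalized Russian cards}
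problem~\cite{Albert,Ditmarsch}, players $A,B,C$ draw $\Na,\Nb,\Nc$ cards from
a deck of $n=\Na+\Nb+\Nc+\Nr$ cards, and $A$ makes a public announcement. Her
protocol is \emph{informative} if $B$ learns her hand. It is \emph{safe} if
$C$ cannot tell, for any card outside her own hand, whether $A$ holds it. We
call the
\[
d=\Nc+\Nr
\]
cards held by neither $A$ nor $B$ the \emph{hidden} cards.

Rajsbaum~\cite{Rajsbaum} studied the length of a deterministic announcement at
two extremes. An informative protocol needs at least $\binom{\Na+d}{d}$
messages, and $(2n)^d$ are enough if safety is not required. A \emph{minimally
informative} protocol only has to let $B$ rule out one hand, and two messages
often suffice. When $d=1$, ruling out a hand amounts to learning a card, and
he showed that this can be done safely with $\ceil{n/\Na}$ messages, for
$\Na,\Nb\ge3$. When $d\ge2$, as he points out, $B$ may learn only that $A$
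holds one of $d$ specified cards. In that case, the only protocol
of~\cite{Rajsbaum} guaranteed to give $B$ an actual card is the informative
one, with about $d\log n$ bits.

This leaves open the price of an actual card when several cards are hidden,
and more generally the price of everything between the two extremes. Further
related work is discussed in Appendix~\ref{app:related}.

\paragraph{The results.}
Call a protocol \emph{$k$-revealing} if, in every deal, $B$ can name $k$ cards
of $A$ after her announcement. Let $\chi_k$ be the least number of messages of
such a protocol, and $\chi_k^{sf}$ the least number for a safe one. Throughout,
$\log$ is in base $2$, and
\[
\beta=\log(d+1)+d\log\frac{\Na}{\Na-k}.
\]
The second term of $\beta$ is at least $dk/\Na$, and it has this order when
$k\le\Na/2$.

\begin{theorem}[Main theorem]\label{th:main}
Let $1\le d\le\min\{\Na,\Nb\}/400$ and $1\le k\le\Na-2d$. Then
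$\chi_k\le\chi_k^{sf}\le2\chi_k$, and, with absolute implied constants,
\begin{align*}
\log\chi_k&\ge\Omega\Big(\beta+\min\Big\{\frac{d^2}{\Na},\;
   k\log\frac n\Na\Big\}\Big),\\
\log\chi_k^{sf}&\le O\Big(\beta+\min\Big\{\frac{d^2}{\Na}\log\frac{\Na}{d},\;
   k\log\frac n\Na\Big\}\Big)+\log\ln\frac{en}{\Na}.
\end{align*}
\end{theorem}

Apart from the additive term, which is bounded when $\Nb=O(\Na)$, the bounds
are always within a factor $O(\log(\Na/d))$ of each other. In many cases they
match.

\begin{corollary}\label{cor:main}
Assume the hypotheses of Theorem~\ref{th:main}.
\begin{enumerate}
\item If $\Nb=O(\Na)$, then $\log\chi_1^{sf}=\Theta(\log(d+1))$.
\item If $\Nb=O(\Na)$, and $d\le\sqrt{\Na}$ or $k\ge d\log(\Na/d)$, then
$\log\chi_k^{sf}=\Theta(\beta)$. In particular, half of the hand costs
$\Theta(d)$ bits.
\item Fix $0<\alpha<1$, and let $d=\floor{\Na^\alpha}$ with $\Na\to\infty$.
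Suppose that $\Nb=\Na$ and $k=d$, or that $\Nb=2^{\Na}$ and $k=1$. Then
$\log\chi_k^{sf}$ is $\Theta(\log\Na)$ if $\alpha\le1/2$, and
$\Na^{2\alpha-1+o(1)}$ if $\alpha>1/2$.
\end{enumerate}
\end{corollary}

Thus, when $\Nb=O(\Na)$, the $d\log n$ bits previously spent to convey a card
can be reduced to order $\log(d+1)$, and no further. The last item shows a
threshold at $d=\sqrt{\Na}$, beyond which even one card can be expensive in a
large deck. The theorem also improves on~\cite{Rajsbaum} when $d=1$ and
$\Na,\Nb\ge400$: there $O(\log(2n/\Na))$ messages safely reveal half of the
hand, compared with $\ceil{n/\Na}$ messages for one card.

\paragraph{The approach.}
A natural protocol divides the deck into blocks and lets $B$ recover how many
cards $A$ has in each. He then knows her cards in all blocks that contain no
hidden card. This needs more than $d$ blocks and $\Omega(d)$ bits. It is the
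right protocol when $k$ is a constant fraction of $\Na$.

To go below $d$ bits, $A$ says only that her vector of counts lies under none
of the vectors in a certain random set of \emph{ceilings}. If her vector
exceeds a ceiling by one unit in a single block, then $B$ cannot discard any
card of that block without contradicting her, unless the hidden cards also
push the vector through the ceiling elsewhere. With $m$ blocks and a suitable
height for the ceilings, such near misses are about $m/d$ times as frequent as
violations. So a statement that is true with fairly large probability can
certify more blocks than $d$ hidden cards are able to spoil. The idea of
obtaining many pivotal coordinates from many random constraints comes from
Talagrand's random monotone functions~\cite{Talagrand}.

For the lower bound $d^2/\Na$ we argue in the opposite direction. Outside an
exceptional set of hands, each additional hidden card can be chosen to destroy
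one of $B$'s certainties. A protocol that leaves him one card when $d$ are
hidden must therefore leave him about $d/2$ when only $d/2$ are hidden. This
forces its color classes to be small.

All our protocols are deterministic, but their existence is proved by the
probabilistic method. We have not optimized the constants, which are large.

\subsubsection{Organization.}
Section~\ref{sec:model} defines the problem and restates it in terms of
colorings. The lower bounds are in Section~\ref{sec:lower}.
Section~\ref{sec:simple} gives two simple protocols, and
Section~\ref{sec:ceiling} gives the ceiling protocol. Safety is added in
Section~\ref{sec:safety}. Section~\ref{sec:general} proves the main theorem
and examines its hypotheses, and Section~\ref{sec:concl} concludes.

\section{Partial information transmission}\label{sec:model}

We use the model of~\cite{Rajsbaum}. The deck $D$ has $n=\Na+\Nb+\Nc+\Nr$
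cards, where $\Na,\Nb\ge1$ and $d=\Nc+\Nr\ge1$. A \emph{deal} is a triple
$(x,b,c)$ of disjoint subsets of $D$, of sizes $\Na,\Nb,\Nc$. Unless another
player is mentioned, a \emph{hand} is an $\Na$-subset of $D$. For
$y\subseteq D$, let $K(y)$ be the set of hands contained in $y$. Writing
$\bar b=D\setminus b$, player $B$ considers possible the hands in $K(\bar b)$,
and $|\bar b|=\Na+d$. A \emph{protocol} is a publicly known map
$P_A:K(D)\to\MA$, where $\MA$ is the set of messages. The nonempty sets
$P_A^{-1}(M)$ are its \emph{color classes}.

\begin{definition}[Revealing]
Let $1\le k\le\Na$. A protocol $P_A$ is \emph{$k$-revealing} if there is a
function $\delta_B$ such that $\delta_B(b,P_A(x))$ is a $k$-subset of $x$ for
every deal $(x,b,c)$.
\end{definition}

\begin{definition}[Safety~\cite{Rajsbaum}]
A protocol $P_A$ is \emph{safe} if the following holds for every $\Nc$-set
$c$, card $w\notin c$ and message $M\in P_A(K(\bar c))$. Among the hands of
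$K(\bar c)$ with message $M$, one contains $w$ and another does not.
\end{definition}

Player $B$ can name a card exactly when it belongs to all the hands he still
considers possible. This gives the following restatement, which we use without
further mention.

\begin{lemma}[Revealing characterization]
A protocol is $k$-revealing if and only if, for every $(\Na+d)$-set $y$ and
every color class $\cF$ that meets $K(y)$, the hands of $\cF\cap K(y)$ have at
least $k$ cards in common.
\end{lemma}

\begin{remark}[The two extremes]\label{rm:extremes}
The \emph{distance} between hands $x,x'$ is $|x\setminus x'|$, their distance
in the Johnson graph. Two hands lie in a common $K(y)$ with $|y|=\Na+d$
exactly when their distance is at most $d$. The $\Na$-revealing protocols are
the informative ones, which give different messages to any two distinct hands
at distance at most $d$. Every $1$-revealing protocol is minimally
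informative, and the converse holds when $d=1$~\cite{Rajsbaum}.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Safety plays no role in this section. The \emph{density} of a family $\cF$ of
hands is $|\cF|/\binom n\Na$. We show that the color classes of a
$k$-revealing protocol have small density.

\begin{lemma}\label{lem:count}
Let $1\le j\le d$ and $1\le t\le\Na$. Suppose that, for every $(\Na+j)$-set
$y$, the members of $\cF\cap K(y)$, if any, have at least $t$ common cards.
Then $\cF$ has density at most $(1-t/(\Na+j))^j$.
\end{lemma}

\begin{proof}
Choose a uniform $(\Na+j)$-set $y$ and delete $j$ of its cards uniformly at
random. The result is a uniform hand. Given $y$, it can belong to $\cF$ only
if the deleted cards avoid $t$ specified cards. This has probability
$\prod_{i=0}^{j-1}(1-t/(\Na+j-i))\le(1-t/(\Na+j))^j$.\qed
\end{proof}

Fix a color class $\cF$ of a $k$-revealing protocol. If $y$ contains a member
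of $\cF$, let $I(y)$ be the intersection of the members of $\cF\cap K(y)$.
Enlarging $y$ can only shrink $I(y)$, so $|I(y)|\ge k$ whenever
$|y|\le\Na+d$. Call $x\in\cF$ \emph{rigid} if it has an $(\Na-k)$-subset that
lies in no other member of $\cF$.

\begin{lemma}\label{lem:rigid}
The rigid members of $\cF$ have density at most $(\Na/n)^k$.
\end{lemma}

\begin{proof}
The set-pair inequality of Bollob\'as~\cite{Bollobas} states that if
$S_1,\dots,S_N$ are $p$-sets, $S'_1,\dots,S'_N$ are $q$-sets, and
$S_i\cap S'_j=\emptyset$ exactly when $i=j$, then $N\le\binom{p+q}{p}$. For
each rigid $x_i$, let $S_i$ be an $(\Na-k)$-subset lying in no other member,
and let $S'_i=D\setminus x_i$. The hypothesis holds, and therefore
$N\le\binom{n-k}{\Na-k}\le(\Na/n)^k\binom n\Na$.\qed
\end{proof}

\begin{lemma}\label{lem:repair}
If $y$ contains a member $x$ of $\cF$ that is not rigid, then
$|y|+|I(y)|>\Na+d$.
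\end{lemma}

\begin{proof}
Otherwise, among the sets $y\supseteq x$ with $|y|+|I(y)|\le\Na+d$, take one
with $|I(y)|$ smallest. Since $|y|\le\Na+d$, there is a $k$-set
$s\subseteq I(y)\subseteq x$. Since $x$ is not rigid, some other member $x'$
of $\cF$ contains $x\setminus s$. Let
$i=|x'\setminus x|=|x\setminus x'|\ge1$ and $y'=y\cup x'$. Then
$|y'|\le|y|+i$. The $i$ cards of $x\setminus x'$ belong to $I(y)$ but not to
$I(y')$, so $|I(y')|\le|I(y)|-i$. Thus $y'$ contradicts the choice of
$y$.\qed
\end{proof}

\begin{theorem}[Lower bounds]\label{th:lower}
For $1\le d\le\Na$ and $1\le k\le\Na$,
\[
\chi_k\ge\max\Big\{d+1,\;\Big(\frac{\Na+d}{\Na+d-k}\Big)^{d},\;
\frac{1}{e^{-d^2/(8\Na)}+(\Na/n)^k}\Big\}.
\]
\end{theorem}

\begin{proof}
Fix an $(\Na+d)$-set $y$. For each color class that meets $K(y)$, choose a
card common to its hands in $K(y)$. If there were at most $d$ classes, some
hand in $K(y)$ would avoid all the chosen cards, including the card chosen for
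its own class. This proves the first bound.

The second bound is Lemma~\ref{lem:count} with $j=d$ and $t=k$, since the
densities of the color classes add up to $1$.

For the third, let $j=\ceil{d/2}$ and $t=d-j+1$, so that $jt\ge d^2/4$. By
Lemma~\ref{lem:repair}, the members of a color class that are not rigid
satisfy the hypothesis of Lemma~\ref{lem:count}. Their density is at most
$e^{-jt/(\Na+j)}\le e^{-d^2/(8\Na)}$. Lemma~\ref{lem:rigid} bounds the density
of the remaining members.\qed
\end{proof}

In particular, when $d\ge2$, no protocol with two messages always reveals a
card.

\section{Two simple protocols}\label{sec:simple}

We repeatedly use the estimate $\sum_{i\le s}\binom Ni\le(eN/s)^s$, for
$1\le s\le N$, and the following standard fact.

\begin{lemma}[Sampling]\label{lem:sample}
Suppose there are at most $N$ items, $N>1$, and that a random object is good
for each given item with probability at least $p>0$. Then some list of
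$\ceil{p^{-1}\ln N}$ objects contains a good object for every item.
\end{lemma}

\begin{proof}
With $\ell=\ceil{p^{-1}\ln N}$ independent samples, the expected number of
items without a good object is at most $N(1-p)^\ell<Ne^{-p\ell}\le1$.\qed
\end{proof}

\subsection{Naming the cards}

\begin{lemma}\label{lem:name}
If $k\le\Na/2$, then
$\log\chi_k\le2k\log(n/\Na)+\log(2\Na)+\log\ln(en/\Na)$.
\end{lemma}

\begin{proof}
We have $(n-k)/(\Na-k)\le1+2(n-\Na)/\Na\le(n/\Na)^2$. Hence a uniform
$k$-subset of $D$ lies in a given hand with probability at least
$((\Na-k)/(n-k))^k\ge(\Na/n)^{2k}$. There are at most $(en/\Na)^{\Na}$ hands.
By Lemma~\ref{lem:sample}, there is a list of
$\ceil{(n/\Na)^{2k}\,\Na\ln(en/\Na)}$ sets of size $k$ such that every hand
contains one. Player $A$ announces the first that her hand contains.\qed
\end{proof}

\subsection{Counting cards in blocks}

A map $h:D\to[m]=\{1,\dots,m\}$ divides the deck into \emph{blocks}
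$h^{-1}(j)$. The \emph{count vector} $v_h(x)\in\Z^m$ of a set $x$ has
coordinates $|x\cap h^{-1}(j)|$. Let $\Delta_\ell$ be the set of nonnegative
vectors of $\Z^m$ whose coordinates add up to $\ell$. Then
\begin{equation}\label{eq:simplex}
|\Delta_\ell|=\binom{\ell+m-1}{m-1},\qquad\text{and}\qquad
|\Delta_d|\le(2em/d)^d\quad\text{if }m\ge d.
\end{equation}
The next lemma is a variant of the usual construction of perfect hash
families (cf.~\cite{FK}).

\begin{lemma}[Spreading a hand]\label{lem:hash}
Let $s,u,m$ be positive integers with $2s\le u\le\Na$ and
$m\ge150s(\Na/u)^2$. There is a list of $\ceil{(\Na/u)\ln(en/\Na)}$ maps
$D\to[m]$ such that every hand $x$ is \emph{spread} by one of them, meaning
that any $s$ blocks together contain fewer than $u$ cards of $x$.
\end{lemma}

\begin{proof}
Since $s\le u/2$ and $150>e^5$, a uniform map fails to spread $x$ with
probability at most
\[
\binom ms\binom{\Na}{u}\Big(\frac sm\Big)^u
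\le\Big(\frac{em}{s}\Big)^{u/2}\Big(\frac{e\Na s}{um}\Big)^u
=\Big(e^{3/2}\frac{\Na}{u}\sqrt{\frac sm}\Big)^u<e^{-u}.
\]
With the stated number of independent maps, all fail on $x$ with probability
less than $(en/\Na)^{-\Na}$. A union bound over the hands finishes the
proof.\qed
\end{proof}

\begin{theorem}[Counting protocol]\label{th:counting}
If $1\le k\le\Na-2d$, then
\[
\log\chi_k\le O\Big(d\log\frac{2\Na}{\Na-k}\Big)+\log\ln\frac{en}{\Na}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hash} with $s=d$, $u=\Na-k$ and
$m=\ceil{150d(\Na/u)^2}$. Join distinct $v,v'\in\Delta_{\Na}$ if $v+z=v'+z'$
for some $z,z'\in\Delta_d$. This graph has maximum degree less than
$|\Delta_d|^2$, so it has a proper coloring with $|\Delta_d|^2$ colors. With
hand $x$, player $A$ announces the first map $h$ of the list that spreads $x$,
and the color of $v_h(x)$. By~\eqref{eq:simplex}, the number of bits is as
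stated.

Let $|y|=\Na+d$, and let $x,x'\in K(y)$ have the same message, with map $h$.
Then $v_h(x)+v_h(y\setminus x)=v_h(x')+v_h(y\setminus x')$, and since the
coloring is proper, $v_h(x)=v_h(x')$. Hence $x'$ contains all the cards of $y$
in every block that misses $y\setminus x$. At most $d$ blocks meet
$y\setminus x$, so the other blocks contain more than $\Na-u=k$ cards of $x$.
These cards do not depend on $x'$.\qed
\end{proof}

\section{The ceiling protocol}\label{sec:ceiling}

In this section we assume $d,k\le\Na/10^6$, and we set
\[
m=\min\{\Na,10^6d^2\},\qquad L=dm-1,\qquad Q=L+3.
\]
Notice that $10^6d\le m\le\Na$. We write $\one_j$ for the $j$-th unit vector
of $\Z^m$.

\subsection{Ceilings and certified blocks}

A \emph{set of ceilings} is a set $T\subseteq\Z^m$ that is a union of residue
classes modulo $Q$, that is, of cosets of $Q\Z^m$. A vector $v$ is
\emph{covered} if $v+\Delta_L$ meets $T$. For $z\in\Delta_d$ and a block $j$
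with $z_j=0$, let
\[
R_j(z)=\{z-\one_j+g\;:\;g\in\Delta_{L-d+1},\ g_j=0\}.
\]
Block $j$ is \emph{certified for $(v,z)$} if $z_j=0$ and $v+R_j(z)$ meets $T$.
In the protocol, $v$ will be the count vector of $A$'s hand, and $z$ that of
the hidden cards. The first lemma says that moving a hidden card into a
certified block always produces a covered vector, wherever the other hidden
cards go.

\begin{lemma}\label{lem:cert}
If $j$ is certified for $(v,z)$, and $z'\in\Delta_d$ has $z'_j\ge1$, then
$v+z-z'$ is covered.
\end{lemma}

\begin{proof}
Let $t=v+z-\one_j+g\in T$, with $g\in\Delta_{L-d+1}$. The vector
$t-(v+z-z')=(z'-\one_j)+g$ is nonnegative, and its coordinates add up to
$(d-1)+(L-d+1)=L$.\qed
\end{proof}

\begin{lemma}\label{lem:geometry}
The sets $R_j(z)$ all have the same size $R$, and the following hold.
\begin{enumerate}
\item $|\Delta_L|\le edR$.
\item Every $R_j(z)$ is disjoint from $\Delta_L$, and from $R_i(z)$ for
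$i\ne j$.
\item Distinct vectors in the union of $\Delta_L$ and all the sets $R_j(z)$
are distinct modulo $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=L-d+1=d(m-1)$. Then $R=\binom{\ell+m-2}{m-2}$, and
\[
|\Delta_{\ell-1}|=\binom{\ell+m-2}{m-1}=\frac{\ell}{m-1}\,R=dR.
\]
For $i\ge\ell$ we have $|\Delta_i|/|\Delta_{i-1}|=1+(m-1)/i\le1+1/d$. Since
$L=(\ell-1)+d$, it follows that $|\Delta_L|\le(1+1/d)^d\,dR\le edR$.

A vector of $R_j(z)$ has exactly one negative coordinate, the $j$-th, while a
vector of $\Delta_L$ has none. This gives the second claim. All coordinates of
all these vectors lie in $\{-1,0,\dots,L+1\}$, a set of $Q$ consecutive
integers, which gives the third.\qed
\end{proof}

\subsection{Random ceilings}

Define
\[
\rho=10^4\Big(\frac k\Na+\frac dm\ln\frac{4em}{d}\Big).
\]
The function $\ln(4e\tau)/\tau$ decreases for $\tau\ge1$. As $m/d\ge10^6$ and
$k/\Na\le10^{-6}$, we get $\rho\le10^{-2}(1+\ln(4e\cdot10^6))<1/2$.

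Let $v\in\Z^m$ and $H\subseteq[m]$. We say that $T$ \emph{fits} $(v,H)$ if
\begin{description}
\item[(F1)] $v$ is not covered, and
\item[(F2)] for every $z\in\Delta_d$, at least $\rho m/2400$ blocks of $H$ are
certified for $(v,z)$.
\end{description}

\begin{lemma}\label{lem:fit}
There is a list of $\ceil{2e^{6d\rho}\,m\ln(2Q)}$ sets of ceilings such that
every pair $(v,H)$ with $|H|\ge m/600$ is fitted by one of them.
\end{lemma}

\begin{proof}
Put each residue class in $T$ independently with probability $\pi$, where
$(1-\pi)^R=1-\rho$. Fix $(v,H)$. By Lemma~\ref{lem:geometry}, and since
$1-\rho\ge e^{-2\rho}$,
\[
\Pr[\text{(F1)}]=(1-\pi)^{|\Delta_L|}\ge(1-\rho)^{ed}\ge e^{-6d\rho}.
\]

Now fix $z\in\Delta_d$. At least $m/600-d\ge m/1200$ blocks $j\in H$ have
$z_j=0$. By Lemma~\ref{lem:geometry}, they are certified independently, each
with probability $\rho$. The number of certified blocks of $H$ is thus
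binomial, with mean $\mu\ge\rho m/1200$. By the Chernoff bound
and~\eqref{eq:simplex}, it is less than $\mu/2$ with probability at most
\[
e^{-\mu/8}\le e^{-\rho m/9600}\le(4em/d)^{-d}\le\frac{1}{2|\Delta_d|}.
\]
A union bound over $z$ gives $\Pr[\text{(F2)}]\ge1/2$.

Event (F1) depends only on the residue classes that meet $v+\Delta_L$, and
(F2) only on those that meet the sets $v+R_j(z)$. By
Lemma~\ref{lem:geometry}, no class is of both kinds. So the two events are
independent, and $T$ fits $(v,H)$ with probability at least $e^{-6d\rho}/2$.

Finally, whether $T$ fits $(v,H)$ depends only on $H$ and on $v$ modulo $Q$.
Apply Lemma~\ref{lem:sample} to these at most $(2Q)^m$ items.\qed
\end{proof}

The last step is the reason for taking $T$ periodic. It bounds the number of
items in terms of $d$ alone, even when $\Na$ is much larger.

\subsection{The protocol is $k$-revealing}

\begin{theorem}[Ceiling protocol]\label{th:ceiling}
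If $1\le d,k\le\Na/10^6$, then
\[
\log\chi_k\le O\Big(\log(d+1)+\frac{dk}{\Na}
+\frac{d^2}{\Na}\log\frac{\Na}{d}\Big)+\log\ln\frac{en}{\Na}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hash} with $s=\floor{m/600}$ and $u=\ceil{\Na/2}$. Its
hypotheses hold since $10^6\le m\le\Na$, and it gives at most
$\ceil{2\ln(en/\Na)}$ maps $D\to[m]$.

With hand $x$, player $A$ takes the first map $h$ that spreads $x$. Let
$v=v_h(x)$ and $H=\{j:v_j\ge\Na/(2m)\}$. The blocks outside $H$ contain fewer
than $\Na/2$ cards of $x$, so those of $H$ contain at least $u$. Since $h$
spreads $x$, we have $|H|\ge s+1>m/600$. She then takes the first set $T$ in
the list of Lemma~\ref{lem:fit} that fits $(v,H)$. Her announcement is
$(h,T)$.

Let $y\supseteq x$ have size $\Na+d$, and let $z=v_h(y\setminus x)$. Consider
any $x'\in K(y)$ with the same announcement, and let $z'=v_h(y\setminus x')$.
By (F1) for $x'$, the vector $v_h(x')=v+z-z'$ is not covered. By
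Lemma~\ref{lem:cert}, $z'_j=0$ for every block $j$ certified for $(v,z)$. That
is, $x'$ contains all the cards of $y$ in these blocks. By (F2) for $x$, the
number of such cards is at least
\[
\frac{\rho m}{2400}\cdot\frac{\Na}{2m}=\frac{\rho\Na}{4800}\ge k.
\]
They do not depend on $x'$, so the protocol is $k$-revealing.

Announcing $h$ takes $\log\ln(en/\Na)+O(1)$ bits. Since $m\le10^6d^2$ and
$Q=dm+2$, announcing $T$ takes $O(d\rho+\log(d+1))$ bits. Here
\[
d\rho=10^4\Big(\frac{dk}{\Na}+\frac{d^2}{m}\ln\frac{4em}{d}\Big).
\]
The last term is $O(\log(d+1))$ if $m=10^6d^2$, and
$O((d^2/\Na)\log(\Na/d))$ if $m=\Na$.\qed
\end{proof}

\section{Making a protocol safe}\label{sec:safety}

A \emph{pattern} consists of a $\Nc$-set $c$, a card $w\notin c$, and one of
the conditions $w\in x$ or $w\notin x$. A hand $x$ \emph{realizes} the pattern
if it avoids $c$ and satisfies the condition. A \emph{core} is a family of
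hands that realizes every pattern. A protocol is safe if each of its color
classes contains a core.

\begin{lemma}\label{lem:cores}
Let $d\le\min\{\Na,\Nb\}/400$ and $q\le U=(en/d)^{4d}$. There are $2q$
disjoint cores such that any two distinct hands in their union are at distance
more than $2d$.
\end{lemma}

\begin{proof}
Let $\nu=\min\{\Na,n-\Na\}$, $\theta=n/\nu\ge2$ and $\tau=\nu/d\ge400$. For
such $\tau$ we have $(e\tau)^{32}\le2^{\tau-32}$. Therefore
\[
U^8=(e\theta\tau)^{32d}\le\theta^{\tau d}=(n/\nu)^{\nu}\le\binom n\Na.
\]
A hand within distance $2d$ of a given one is specified by two sets of at most
$2d$ cards. So there are at most $(en/(2d))^{4d}\le U$ such hands, and their
density is at most $U^{-7}$.

Since $\Nc\le d$, there are at most $2n\binom n\Nc\le2(en/d)^{2d}\le U$
patterns. Take a uniform hand, and expose one at a time whether it contains
each of the $\Nc+1$ cards of a given pattern. Each has the required status
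with conditional probability at least $(\nu-\Nc)/n\ge d/n$. The hand thus
realizes the pattern with probability at least $(d/n)^{2d}\ge1/U$.

Draw $2q$ lists of $\ceil{U^2}$ independent uniform hands each, at most $4U^3$
hands in all. Notice that $U>800^4$. Some list misses some pattern with
probability at most $2U^2e^{-U}<1/2$. Some two draws are within distance $2d$
with probability at most $8U^6\cdot U^{-7}<1/2$. Any outcome that avoids both
events gives the required cores.\qed
\end{proof}

\begin{theorem}[Safety]\label{th:safety}
If $1\le d\le\min\{\Na,\Nb\}/400$ and $1\le k\le\Na$, then
$\chi_k^{sf}\le2\chi_k$.
\end{theorem}

\begin{proof}
Let $P_A:K(D)\to[q]$ be $k$-revealing, with $q=\chi_k$. At most $U$ hands,
including $x$ itself, are within distance $d$ of a hand $x$. Greedy coloring
and Remark~\ref{rm:extremes} therefore give $q\le\chi_{\Na}\le U$. Label the
cores of Lemma~\ref{lem:cores} as $S_{i,\sigma}$, for $i\in[q]$ and
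$\sigma\in\{0,1\}$.

Define $P'_A(x)=(i,\sigma)$ for $x\in S_{i,\sigma}$. Now suppose that $x$
belongs to no core, and let $i=P_A(x)$. By the triangle inequality, $x$ cannot
be within distance $d$ of both $S_{i,0}$ and $S_{i,1}$. Define
$P'_A(x)=(i,\sigma)$, where $\sigma$ is the least index such that $x$ is at
distance more than $d$ from all hands of $S_{i,\sigma}$.

Each color class of $P'_A$ contains a core, so $P'_A$ is safe. Let
$|y|=\Na+d$. The hands of $K(y)$ are pairwise within distance $d$. So those
with message $(i,\sigma)$ either consist of a single hand of $S_{i,\sigma}$,
or all belong to $P_A^{-1}(i)$. In both cases, if there are any, they have at
least $k$ common cards.\qed
\end{proof}

\section{The general bounds}\label{sec:general}

\subsection{Proof of the main theorem}

We will use the observation that if $d^2\le\Na$, then
\begin{equation}\label{eq:small}
\frac{d^2}{\Na}\log\frac{\Na}{d}
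=\frac{d^2}{\Na}\log\frac{\Na}{d^2}+\frac{d^2}{\Na}\log d\le1+\log d=O(\beta).
\end{equation}

\begin{proof}[of Theorem~\ref{th:main}]
Theorem~\ref{th:safety} gives $\chi_k\le\chi_k^{sf}\le2\chi_k$. As
$\beta\ge1$, it is enough to prove both bounds for $\chi_k$.

For the lower bound, $\Na-k\ge2d$ and the concavity of the logarithm give
\[
\log\frac{\Na+d}{\Na+d-k}\ge\log\Big(1+\frac23\cdot\frac{k}{\Na-k}\Big)
\ge\frac23\log\frac{\Na}{\Na-k}.
\]
So the first two bounds of Theorem~\ref{th:lower} imply
$\log\chi_k=\Omega(\beta)$. The third implies
$\log\chi_k+1\ge\min\{d^2/(8\Na),k\log(n/\Na)\}$, and $\log\chi_k\ge1$.

For the upper bound, let $E=\log\chi_k-\log\ln(en/\Na)$. We first show that
\begin{equation}\label{eq:first}
E\le O\big(\beta+(d^2/\Na)\log(\Na/d)\big).
\end{equation}
If $d,k\le\Na/10^6$, this is Theorem~\ref{th:ceiling}. Otherwise we use
Theorem~\ref{th:counting}, which gives $E\le O(\beta+d)$. Here $d=O(\beta)$ if
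$k>\Na/10^6$, and $d=O(d^2/\Na)$ if $d>\Na/10^6$. This
proves~\eqref{eq:first}.

It remains to show that $E\le O(\beta+k\log(n/\Na))$. If $k>\Na/2$, then
$E\le O(\beta)$ as just seen. If $d^2\le\Na$, then $E\le O(\beta)$
by~\eqref{eq:small} and~\eqref{eq:first}. In the remaining case
$\log(2\Na)=O(\beta)$, and Lemma~\ref{lem:name} applies.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:main}]
If $\Nb=O(\Na)$, then $\log(n/\Na)$ and $\log\ln(en/\Na)$ are bounded. For
$k=1$ we have $\beta=\log(d+1)+O(1)$, which gives the first item. In the
second item, $(d^2/\Na)\log(\Na/d)=O(\beta)$, either by~\eqref{eq:small} or
because it is at most $dk/\Na$. In both cases of the third item, the theorem
gives the lower bound $\Omega(\log\Na+d^2/\Na)$ and the upper bound
$O((1+d^2/\Na)\log\Na)$.\qed
\end{proof}

\subsection{On the hypotheses}

When $\Nr=0$, the restriction on $d$ in Theorem~\ref{th:main} is necessary up
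to the value of the constant. The following extends the known obstructions for
informative protocols~\cite{Albert}.

\begin{lemma}
If $\Nc\ge\min\{\Na,\Nb\}$, then no protocol is both safe and $1$-revealing.
\end{lemma}

\begin{proof}
Suppose that $P_A$ is both, and let $x$ belong to the color class $\cF$. If
$\Nc\ge\Nb$, take sets $b\subseteq c$ of sizes $\Nb$ and $\Nc$, disjoint from
$x$. Some card of $x$ belongs to all hands of $\cF\cap K(\bar b)$, and hence
to all hands of $\cF\cap K(\bar c)$. This contradicts safety.

If $\Nc\ge\Na$, then any two hands lie in a common $(\Na+d)$-set, so any two
members of $\cF$ intersect. Call a $\Nc$-set \emph{avoided} if some member of
$\cF$ is disjoint from it. At least one $\Nc$-set is avoided. If $c$ is
avoided and $w\notin c$, safety gives a member disjoint from $c\cup\{w\}$. So
exchanging a card of $c$ for $w$ gives another avoided set. It follows that
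all $\Nc$-sets are avoided, including those that contain $x$, a
contradiction.\qed
\end{proof}

\begin{remark}[The assumption $k\le\Na-2d$]
The upper bound is false for $k>\Na-d$. Erd\H{o}s~\cite{Erdos} proved that,
for fixed $\Na$ and large $n$, every family of at least $n^{\Na-2^{1-\Na}}$
hands contains all the transversals of some $\Na$ disjoint pairs. Let $y$
consist of $d$ of these pairs and one card from each of the others. The
transversals inside $y$ have only $\Na-d$ common cards. Hence, for fixed
$d\le\Na$ and $k>\Na-d$, every color class has fewer than $n^{\Na-2^{1-\Na}}$
hands, and $\log\chi_k=\Omega(\log n)$ as $n\to\infty$.
\end{remark}

\begin{remark}[The additive term]
Some term that grows with $n$ is needed in the upper bound, although we do not
claim that $\log\ln(en/\Na)$ is the smallest possible. If $\Na$, $d$ and the
number of messages are fixed and $n$ is large, Ramsey's theorem gives an
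$(\Na+d)$-set $y$ with $K(y)$ monochromatic, and the hands of $K(y)$ have no
common card.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have estimated the cost of the announcements that lie between minimally
informative and informative ones. In the range of Theorem~\ref{th:main}, with
$\Nb=O(\Na)$, one card costs $\Theta(\log(d+1))$ bits and half of the hand
costs $\Theta(d)$ bits. If moreover $d\le\sqrt{\Na}$, the cost is determined
up to a constant factor for every $k\le\Na-2d$.

We have not decided whether the factor $\log(\Na/d)$ is needed. It can matter
only when $d>\sqrt{\Na}$ and $d^2/(\Na\log(n/\Na))<k<d\log(\Na/d)$. In our
proof it comes from the union bound over the positions of the hidden cards in
Lemma~\ref{lem:fit}. Also, for $k=1$ and $\Nb=O(\Na)$, we only know that the
number of messages is between $d+1$ and a polynomial in $d$, and we have no
explicit set of ceilings.

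Safety here has its standard meaning, that $C$ is never certain about a card.
Theorem~\ref{th:safety} does not prevent her from making a good guess,
particularly when it is applied to the protocol of Lemma~\ref{lem:name}. Our
lower bounds remain valid for deterministic protocols under the probabilistic
security notions of~\cite{LF,SS}. We do not know the optimal cost under those
notions.

\appendix
\section{Related work}\label{app:related}

\subsection{Russian cards}
Most of the literature asks that $B$ learn the entire hand. Solutions have
been built from designs~\cite{Albert,SS} and from modular
sums~\cite{Additive}. For $\Nr=0$ and $\Na>\Nc$, Swanson and
Stinson~\cite{SS} show that an informative strategy needs
$\binom{n-\Na+\Nc}{\Nc}$ announcements, and relate the case of equality to
large sets of Steiner systems. The coloring formulation and the notion of a
minimally informative protocol are from~\cite{Rajsbaum}, whose bound $(2n)^d$
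uses the codes of Graham and Sloane~\cite{GS}. That line of work is continued
in the theses~\cite{Leyva,Pascual}. We are not aware of earlier bounds for
revealing part of a hand when $d\ge2$, beyond those implied by informative
protocols.

\subsection{Extremal set theory}
For $d=k=1$, a color class is an $\Na$-uniform hypergraph with no clique on
$\Na+1$ vertices, so its complement is a Tur\'an system. Frankl and
R\"odl~\cite{FR} constructed such classes with density $1-O(\log\Na/\Na)$, and
Pikhurko~\cite{Pikhurko} with density $1-O(1/\Na)$. For $k=1$ and general $d$,
a color class has no subfamily with empty intersection and union of size at
most $\Na+d$. Conditions of this kind, for subfamilies with a prescribed
number of members, go back to a question of Katona; see~\cite{FF,KM,Lifshitz}.
In our problem the number of members is unrestricted, $d$ may be much smaller
than $\Na$, and the classes must cover all hands.

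Talagrand~\cite{Talagrand} used random formulas to construct monotone Boolean
functions of $N$ variables for which a constant fraction of the inputs have
$\Omega(\sqrt N)$ pivotal coordinates. Our ceilings play the role of his
clauses. We need in addition that many pivotal coordinates survive every
choice of $d$ added cards, and that a short list of functions serves all
hands.

\subsection{Communication with side information}
Zero-error transmission to a receiver with side information was related to
graph coloring by Witsenhausen~\cite{Witsenhausen}. The counting protocol
applies his observation to count vectors. Chakrabarti and Stoeckl~\cite{CS}
discuss the deterministic complexity of finding an element in the difference
of two nested sets. In our setting that would be a hidden card, whereas $B$
has to find cards of the smaller set.

\end{document}
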